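\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\va{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}

\title{\bf Sharp Stretched Exponential Bounds for Reversible Markov Chains under a Drift Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drift condition with Lyapunov function $V$ gives stretched exponential tails for additive functionals dominated by a power of $\log V$. We determine exactly what is gained if the chain is also reversible. The power in the exponent does not change, but the drift rate is in effect multiplied by an explicit factor larger than one. The same factor governs subgeometric convergence in total variation. For example, if $PV\le V-\lambda V/\log^2V$ outside a small set, the rate $\exp(-(3\lambda n)^{1/3})$ of Douc, Fort, Moulines and Soulier improves, on the logarithmic scale, to $\exp(-(6\lambda n)^{1/3})$. The constants are attained by random walks on trees.
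\\
AMS 2020 subject classifications: Primary 60J05, 60E15, secondary 60F10, 65C05\\
Keywords: reversible Markov chains, drift criteria, exponential inequalities, subgeometric ergodicity
\end{abstract}

\section{Introduction}

We study the tails of the sums
$$
S_n=f(X_0)+\ldots+f(X_{n-1}),
$$
where $(X_k)$ is a reversible Markov chain and $f$ may be unbounded, together with the speed at which such a chain approaches equilibrium.

In Monte Carlo applications the available information about the chain is usually a drift condition and a minorization condition. Adamczak and Bednorz \cite{AB} proved that under a geometric drift condition with Lyapunov function $V$, the bound $|f|\le(\log V)^s$ leads to a Bernstein type inequality whose far tail is of order $\exp(-ct^{1/(s+1)})$. They illustrate it with two Metropolis--Hastings chains. Both are reversible, but the proof makes no use of this. For bounded $f$ reversibility is known to give stronger inequalities, through the spectral gap (see \cite{Lez} and the introduction of \cite{AB}). It is natural to ask what it gives for unbounded $f$: \emph{how much lighter must the tail be if a chain with a given drift condition is reversible?} We answer this question exactly, for geometric and for subgeometric drifts.

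Let us describe the setting. Let $(X_k)_{k\ge0}$ be a $\psi$-irreducible aperiodic Markov chain on a countably generated space $(\mathcal X,\mathcal B)$, with transition kernel $P$ and invariant probability measure $\pi$. It is \emph{reversible} if the measure $\pi(dx)P(x,dx')$ is symmetric. Let $C$ be a small set, so that for some $m\ge1$, $\delta>0$ and a probability measure $\nu$,
\begin{equation}\label{small}
P^m(x,\cdot)\ge\delta\nu,\qquad x\in C.
\end{equation}
We assume that a measurable function $V\colon\mathcal X\to[e,\infty)$, bounded on $C$, satisfies
\begin{equation}\label{drift}
PV\le V-\frac{\lambda V}{(\log V)^a}+b1_C ,
\end{equation}
where $a\ge0$, $\lambda>0$ and $b<\infty$. The case $a=0$, in which we require $\lambda<1$, is the usual geometric drift condition. We fix $s\ge0$ with $a+s>0$ and put
$$
p=a+s,\qquad \alpha=\frac1{p+1},\qquad
\Lambda=\begin{cases}\log\frac1{1-\lambda}&\text{if }a=0,\\ \lambda&\text{if }a>0,\end{cases}
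\qquad c_0=\big((p+1)\Lambda\big)^\alpha .
$$
For comparison we recall what is known for $a>0$ without reversibility \cite[Section 2.3]{DFMS}.

\medskip
\noindent{\bf The Douc--Fort--Moulines--Soulier rate.} {\it Let $a>0$ and $s=0$. Under \eqref{small} and \eqref{drift}, for every $x$ and every $c<c_0$ we have $\|P^n(x,\cdot)-\pi\|_{TV}=o(\exp(-cn^\alpha))$.}
\medskip

This rate is optimal in general \cite[Section 3.1]{DFMS}. To state its reversible counterpart, define a function $\Theta$ on $[0,1]$ as follows. If $a>0$, let
\begin{equation}\label{Theta1}
\Theta(v)=\tfrac12\quad\text{for }v\le\tfrac12,\qquad \Theta(v)=\sqrt{v(1-v)}\quad\text{for }v\ge\tfrac12 .
\end{equation}
If $a=0$, write $\rho=1-\lambda$ and let
\begin{equation}\label{Theta0}
\Theta(v)=\inf_{z>\Lambda}\ \frac1z\arcosh\frac{\rho^v\sinh z}{\sqrt{2\rho\cosh z-1-\rho^2}} .
\end{equation}
In both cases set
\begin{equation}\label{cstar}
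J=2\int_0^1\Theta(u^p)\,du,\qquad \Gamma=\Big(\frac{p+1}{p}J\Big)^p,\qquad c_*=\big((p+1)\Gamma\Lambda\big)^\alpha .
\end{equation}
We will see that always $\Gamma>1$, that is, $c_*>c_0$.

\begin{theo}\label{thmA}
Assume that the chain is reversible and satisfies \eqref{small} and \eqref{drift}. Let $f$ be a measurable function with $\pi f=0$ and $|f|\le(\log V)^s$. Then for every $c\in(0,c_*)$, $n\ge1$ and $t>0$,
$$
\P_\pi(|S_n|>t)\le K\exp(-ct^\alpha)+K\exp\Big(-\frac{t^2}{Kn}\Big),
$$
where $K$ depends only on $c,a,s,\lambda,b,\sup_CV,m$ and $\delta$.
\end{theo}

\begin{theo}\label{thmB}
Let $a>0$ and $s=0$. Assume that the chain is reversible and satisfies \eqref{small} and \eqref{drift}. Then for every $c\in(0,c_*)$ there is $K<\infty$ such that for all $n\ge1$,
$$
\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le K\exp(-cn^\alpha).
$$
In particular, $\|P^n(x,\cdot)-\pi\|_{TV}=o(\exp(-cn^\alpha))$ for $\pi$-almost every $x$ and all $c<c_*$.
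\end{theo}

Neither $\alpha$ nor $c_*$ can be improved, whatever the values of the parameters.

\begin{theo}\label{thmC}
For all $a,s,\lambda$ as above there are a reversible chain on a countable space, satisfying \eqref{small} and \eqref{drift} with a one-point set $C=\{o\}$, and a function $f$ as in Theorem \ref{thmA}, such that
$$
\lim_{n\to\infty}n^{-\alpha}\log\P_\pi(S_n>xn)=-c_*x^\alpha\qquad\text{for all }x\in(0,1).
$$
If $s=0$, then also $\limsup_{n\to\infty}n^{-\alpha}\log\|P^n(o,\cdot)-\pi\|_{TV}=-c_*$.
\end{theo}

\paragraph{Remarks}
1. Without reversibility, Theorems \ref{thmA} and \ref{thmB} fail for every $c>c_0$; see the example at the end of the paper. For $a>0$ the gain $\Gamma$ depends only on $p$. Direct integration gives
$$
\Gamma=1+\frac{\boldsymbol\pi}{4}\quad\text{for }p=1,\qquad\qquad\Gamma=2\quad\text{for }p=2,
$$
where $\boldsymbol\pi=3.14\ldots$. Thus under the drift $PV\le V-\lambda V/\log V+b1_C$ the exponent $\sqrt{2\lambda n}$ in the rate of convergence becomes $\sqrt{(2+\boldsymbol\pi/2)\lambda n}$. The constant $c_*$ does not involve $b$, $m$ or $\delta$.

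2. For $s>0$ centering costs nothing. If $|g|\le\kappa(\log V)^s$ and $\kappa'>\kappa$, then $|g-\pi g|\le\kappa'(\log(RV))^s$ for a large constant $R$, and $RV$ satisfies \eqref{drift} with the same $\lambda$. Hence, for reversible chains and all $x>0$,
$$
\limsup_{n\to\infty}n^{-\alpha}\log\P_\pi\Big(\Big|\frac1n\sum_{k<n}g(X_k)-\pi g\Big|>x\Big)\le-c_*(x/\kappa)^\alpha .
$$
This applies to both Metropolis--Hastings examples of \cite{AB}. Unlike \cite{AB}, we do not compute $K$ or optimize the Gaussian term. Our concern is the first term, which dominates for $t\gg n^{1/(2-\alpha)}$.

3. Let us compare the results with earlier work. Tail bounds with stretched exponential terms under drift, regeneration or mixing assumptions can be found in \cite{AB,AB2,DMNS,MPR}. They do not use reversibility, so no constant beyond $c_0$ can follow from them under \eqref{small} and \eqref{drift}. The same is true of the rates in \cite{DFMS}. Baxendale \cite{Bax} and Jerison \cite{Jer} showed that reversibility improves geometric convergence bounds. There it allows one to pass without loss from the tail of a regeneration time to the rate of convergence, and it is noted in \cite[Section 1.6]{Jer} that polynomial bounds do not seem to benefit. Our gain has a different source: for $a>0$ the tail of the return time itself improves. Subgeometric rates for reversible dynamics are also studied through weak Poincar\'e inequalities \cite{BCG,ALPW}, and exact stretched exponential asymptotics are known for particular models, such as the M/M/1 queue \cite{BGM} and one-dimensional Langevin diffusions \cite{BBLZ}. To our knowledge the worst case over reversible chains with a given drift has not been considered for these tails.

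4. Our main tool conjugates the killed kernel by an exponential weight, an idea due to Agmon \cite{Ag} and Davies \cite{Dav}, and estimates the resulting quadratic form by a Schur test. With no weight this is the familiar fact that a Lyapunov function bounds the spectral radius of the killed kernel. The new step is to combine the two relations $P1=1$ and \eqref{drift} in the Schur test, in proportions that vary with $\log V$, and to show that the best proportions are dual to birth and death chains. The truncation of excursions at a level of order $(\log n)^{1/\alpha}$ is taken from \cite{AB}.

\medskip
Section \ref{secExc} collects facts about excursions that do not need reversibility. Section \ref{secDrift} studies $\Theta$ and constructs the weight. In Section \ref{secMain} we prove the sharp estimate for excursions, and in Section \ref{secProofs} we deduce the three theorems.

\section{Excursions from the small set}\label{secExc}

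\subsection{Notation and preliminaries}

We write $Y=\log V\ge1$ and $Y_k=Y(X_k)$, and call $Y(x)$ the height of $x$. The norm and scalar product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\mu-\mu'\|_{TV}=\sup_{E}|\mu(E)-\mu'(E)|$. The letter $K$ denotes finite constants that may change from line to line and never depend on $n$, $t$ or the height parameter $M$ used below.

Let $\tau=\inf\{k\ge1\colon X_k\in C\}$, and let $\sigma=\sigma_0<\sigma_1<\ldots$ be the successive times $k\ge0$ at which $X_k\in C$. The areas of the excursions are
$$
Z=\sum_{0<k<\tau}Y_k^s,\qquad Z_0=\sum_{0\le k<\sigma}Y_k^s,\qquad Z_j=\sum_{\sigma_{j-1}<k<\sigma_j}Y_k^s\quad(j\ge1).
$$
Let $\Pi(x,\cdot)=\P_x(X_\tau\in\cdot)$ for $x\in C$. By \cite[Theorem 14.3.7]{MT}, condition \eqref{drift} gives $\lambda\pi(VY^{-a})\le b\pi(C)$. Hence $\pi(C)>0$ and
\begin{equation}\label{moment}
\pi(V^r)\le K(r,a)\,b/\lambda\qquad\text{for }r\in(0,1).
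\end{equation}
Moreover (see \cite[Section 10.4]{MT}), the restriction of $\pi$ to $C$ is $\Pi$-invariant, and for $\pi$-integrable $f$,
\begin{equation}\label{kac}
\pi f=\int_C\E_x\sum_{k=0}^{\tau-1}f(X_k)\,\pi(dx).
\end{equation}

\subsection{Two rough estimates}

\begin{lema}\label{rough}
For all $x\in\mathcal X$ and $t>0$ we have $\P_x(Z>t)\le PV(x)\exp(-(\lambda t)^\alpha)$. In particular $\tau<\infty$ almost surely.
\end{lema}

\begin{proof}
By \eqref{drift}, the sequence
$$
N_k=V(X_{k\wedge\tau})\exp\Big(\lambda\sum_{0<j<k\wedge\tau}Y_j^{-a}\Big),\qquad k\ge1,
$$
is a supermartingale with $\E_xN_1=PV(x)$. Thus $W=\sup_k\log N_k$ satisfies $\P_x(W>y)\le PV(x)e^{-y}$. We have $Y_j\le W$ for $0<j<\tau$, and $\lambda\sum_{0<j<\tau}Y_j^{-a}\le W$. Since $Y_j^s=Y_j^pY_j^{-a}$, it follows that $\tau-1\le Z\le W^{p+1}/\lambda$.
\end{proof}

\begin{lema}\label{poisson}
If $\pi f=0$ and $|f|\le Y^s$, then there is a function $\chi$ on $C$ with $|\chi|\le K$ such that
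$$
\chi(x)-\Pi\chi(x)=f_1(x):=\E_x\sum_{k=0}^{\tau-1}f(X_k),\qquad x\in C.
$$
\end{lema}

\begin{proof}
Since $PV$ is bounded on $C$, so is $f_1$, by Lemma \ref{rough}. By \eqref{kac}, $\int_Cf_1d\pi=0$. For a chain started in $C$, the first visit to $C$ at or after time $m$ is one of $\sigma_1,\ldots,\sigma_m$. Hence $\bar\Pi=m^{-1}\sum_{j=1}^m\Pi^j$ satisfies Doeblin's condition $\bar\Pi(x,\cdot)\ge m^{-1}\delta\,\P_\nu(X_\sigma\in\cdot)$. The series $\bar\chi=\sum_{k\ge0}\bar\Pi^kf_1$ therefore converges uniformly, at a geometric rate. Take $\chi=m^{-1}\sum_{j=1}^m\sum_{i=0}^{j-1}\Pi^i\bar\chi$.
\end{proof}

\section{Drift conditions and reversibility}\label{secDrift}

We need two descriptions of $\Theta$. The first, in terms of nearest neighbour walks, gives the lower bounds. The second is dual to it and gives the upper bounds.

\subsection{Nearest neighbour walks}

For $\rho\in(0,1)$ and $z>\log(1/\rho)$ let
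$$
q_+=\frac{\rho-e^{-z}}{2\sinh z},\qquad q_-=\frac{e^z-\rho}{2\sinh z},\qquad
w=2\sqrt{q_+q_-}=\frac{\sqrt{2\rho\cosh z-1-\rho^2}}{\sinh z}.
$$
Then
\begin{equation}\label{qq}
q_++q_-=1,\qquad q_+e^z+q_-e^{-z}=\rho .
\end{equation}
Thus a walk whose height changes by $\pm z$ with probabilities $q_\pm$ satisfies $PV=\rho V$. By the arithmetic--geometric mean inequality $w\le\rho$, and equality holds if $\cosh z=1/\rho$. For $a=0$ and $\rho=1-\lambda$, definition \eqref{Theta0} says that $\Theta=\inf_z\theta_z$, where $\theta_z(v)\ge0$ is determined by
\begin{equation}\label{thetaz}
w(z)\cosh(z\theta_z(v))=\rho^v .
\end{equation}

\begin{lema}\label{shape}
The function $\Theta$ is continuous, concave and nonincreasing. It equals $1/2$ on $[0,1/2]$ and vanishes at $1$. If $a=0$ and $v>1/2$, the infimum in \eqref{Theta0} is attained. Moreover, $\Gamma>1$.
\end{lema}

\begin{proof}
For $a>0$ the properties of $\Theta$ are evident. Let $a=0$. Since $\log\cosh$ is convex and increasing on $[0,\infty)$, each $\theta_z$ is concave and nonincreasing, and hence so is $\Theta$. As $z\downarrow\Lambda$ we have $w\to0$, so $\theta_z(v)\to\infty$. As $z\to\infty$ we have $w\sim2\sqrt\rho\,e^{-z/2}$, so
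$$
z\theta_z(v)=z/2-(v-1/2)\Lambda+o(1).
$$
Thus $\Theta\le1/2$, and the infimum is attained for $v>1/2$. Next,
$$
w^2\cosh^2(z/2)=\frac{2\rho\cosh z-1-\rho^2}{2\cosh z-2}\le\rho ,
$$
which gives $\Theta(1/2)\ge1/2$. If $\cosh z=1/\rho$, then $\theta_z$ is continuous with $\theta_z(1)=0$. Hence $\Theta(1)=0$ and $\Theta$ is continuous at $1$.

In both cases concavity yields $2\Theta(v)\ge\min(1,2-2v)>1-v$ on $(0,1)$. Therefore $J>p/(p+1)$, that is, $\Gamma>1$.
\end{proof}

\begin{lema}\label{slopes}
Let $v\in(1/2,1)$ and $\theta=\Theta(v)$. If $a=0$, let $\ell=\Lambda$, $\rho=1-\lambda$, and let $z$ attain the infimum in \eqref{Theta0}. If $a>0$, let $\ell\downarrow0$, $\rho=1-\ell$ and $z=(\ell/(v-\frac12))^{1/2}$. Then
\begin{equation}\label{local}
-\log(w\cosh\theta z)\sim v\ell,\qquad z\tanh\theta z\sim\ell/\beta(v),
\end{equation}
with equalities if $a=0$. Here $\beta(v)>0$, and $-\beta(v)$ is the slope of a supporting line of $\Theta$ at $v$. The function $\beta$ is nondecreasing and
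\begin{equation}\label{parts}
2\int_{2^{-1/p}}^1u^p\beta(u^p)\,du=\frac Jp .
\end{equation}
\end{lema}

\begin{proof}
If $a=0$, the first relation is \eqref{thetaz}. Differentiating \eqref{thetaz} in $v$ gives the second, with $\beta(v)=-\theta_z'(v)$. The concave function $\theta_z$ lies above $\Theta$ and touches it at $v$, so its tangent there supports $\Theta$.

If $a>0$, then $q_--q_+=(\cosh z-\rho)/\sinh z\sim z/2+\ell/z=vz$. Since $w^2=1-(q_--q_+)^2$ and $\theta^2=v(1-v)$, we obtain
$$
-\log(w\cosh\theta z)\sim(v^2-\theta^2)z^2/2=v\ell .
$$
Also $z\tanh\theta z\sim\theta z^2=\ell/\beta(v)$, where $\beta(v)=(v-\frac12)/\theta=-\Theta'(v)$.

By concavity $\beta$ is nondecreasing and equals $-\Theta'$ almost everywhere. The left-hand side of \eqref{parts} is therefore $-\frac2p\int_0^1u\,d\Theta(u^p)$, and integration by parts finishes the proof.
\end{proof}

\subsection{Admissible triples}

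We call $(\theta,A,B)\in[0,\infty)^3$ \emph{admissible} if for all real $z$,
\begin{equation}\label{adm}
\cosh^2\theta z\le(A+Be^z)(A+Be^{-z})=(A+B)^2+2AB(\cosh z-1).
\end{equation}
This forces $\theta\le1/2$ and $A+B\ge1$. Admissible triples form a convex set, because $\cosh\theta z$ is convex in $\theta$ and the square root of the right-hand side is concave in $(A,B)$.

\begin{lema}\label{dual}
(i) For $B\in[0,1]$ the triple $(\sqrt{B(1-B)},1-B,B)$ is admissible.

\noindent(ii) Let $a=0$, $\rho=1-\lambda$, $v\in[0,1]$, $0\le\theta\le\Theta(v)$ and $\theta<1/2$. Then there is an admissible triple $(\theta,A,B)$ with $A+\rho B\le\rho^v$.
\end{lema}

\begin{proof}
(i) Let $\theta=\sqrt{B(1-B)}\le1/2$. By convexity of $\sinh$ on $[0,\infty)$,
$$
\sinh^2\theta z\le4\theta^2\sinh^2(z/2)=2B(1-B)(\cosh z-1).
$$

(ii) For $\theta=0$ take $A=0$ and $B=1$. Let $\theta>0$. The function $w(z)\cosh\theta z$ is at most $\rho^v$ on $(\Lambda,\infty)$ and tends to zero at both ends. Let $z_*$ be a point where it is maximal, and define real numbers $A,B$ by
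$$
A+Be^{\pm z_*}=\sqrt{q_\mp(z_*)/q_\pm(z_*)}\;\cosh\theta z_* .
$$
For $z$ near $z_*$ both numbers $A+Be^{\pm z}$ are positive. Let $G(z)$ be their geometric mean. By \eqref{qq},
$$
w(z)G(z)\le q_+(z)(A+Be^z)+q_-(z)(A+Be^{-z})=A+\rho B,
$$
with equality at $z_*$. Since $G(z_*)=\cosh\theta z_*$, we get $A+\rho B\le\rho^v$.

Both $w(z)G(z)$ and $w(z)\cosh\theta z$ have a local maximum at $z_*$. So $G(z)$ and $\cosh\theta z$ have the same derivative there, as well as the same value. Now regard both sides of \eqref{adm} as functions of $\cosh z$. The right-hand side is affine, and we have just shown that it is tangent to the left-hand side. The derivative of the left-hand side is $\theta\sinh(2\theta z)/\sinh z$, which is positive and decreasing for $z>0$ because $2\theta<1$. A concave function lies below its tangents, so \eqref{adm} holds. Finally, the slope $2AB$ is positive and $A+Be^{z_*}>0$, whence $A,B>0$.
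\end{proof}

We now let the triple vary slowly with the height.

\begin{lema}\label{weight}
Let $r\in(0,1)$. There are $\gamma>0$, an integer $M_0\ge1$ and continuous functions $A,B\colon[0,1]\to(0,\infty)$ with the following properties.

\noindent(i) For all $u\in[0,1]$ and $y\ge1$,
$$
\exp(r\Lambda u^py^{-a})\big(A(u)+(1-\lambda y^{-a})B(u)\big)\le1-\gamma y^{-a}.
$$
(ii) For every $M\ge M_0$ there is a nondecreasing $(r/2)$-Lipschitz function $F$ on $[0,M]$, with $F(0)=0$ and $F(M)\ge r^2JM/2$, such that for all $y,y'\in[0,M]$,
$$
\cosh^2(F(y')-F(y))\le\big(A(y/M)+B(y/M)e^{y'-y}\big)\big(A(y'/M)+B(y'/M)e^{y-y'}\big).
$$
\end{lema}

\begin{proof}
We first construct a Lipschitz curve $(\theta(u),A(u),B(u))$, $u\in[0,1]$, of admissible triples. It will satisfy (i), $A,B>0$ and $2\int_0^1\theta\ge rJ$, and either $A+B\equiv1$ or $\min(A+B)>1$. Write $v(u)=\max(u^p,1/2)$, so that $\Theta(v(u))=\Theta(u^p)$.

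If $a>0$, take $B=rv+(1-r)/2$, $A=1-B$ and $\theta=\sqrt{AB}$. Since $1/2\le B\le\min(v,(1+r)/2)$, the curve is Lipschitz and $\theta(u)\ge\Theta(u^p)$. The left-hand side of (i) is at most
$$
\exp\big(-\lambda y^{-a}(B(u)-ru^p)\big)\le\exp\big(-\lambda(1-r)y^{-a}/2\big),
$$
so (i) holds with $\gamma=1-e^{-\lambda(1-r)/2}$.

If $a=0$, fix $r'\in(r,1)$, a large integer $N$ and a small $\eta>0$. For $0\le i\le N$ put $v_i=v(\min(1,(i+1)/N))$. Lemma \ref{dual} gives admissible triples $(r'\Theta(v_i),A_i,B_i)$ with $A_i+\rho B_i\le\rho^{v_i}$. Let the curve take the value $(r'\Theta(v_i),A_i+\eta,B_i+\eta)$ at $i/N$ and be linear in between. By convexity it consists of admissible triples, and $A(u)+\rho B(u)\le\rho^{v(u)}+2\eta$. The left-hand side of (i) is then at most $\rho^{(1-r)/2}+2\eta/\rho$, which is less than one for small $\eta$. As $N\to\infty$, we have $2\int_0^1\theta\to r'J>rJ$.

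In both cases define
$$
F(y)=rM\int_0^{y/M}\theta(u)\,du .
$$
Only the last inequality in (ii) needs proof. By symmetry we may assume that $z=y'-y\ge0$. Let $\eta_0>0$ be a lower bound for $A$ and $B$. The left-hand side is at most $e^{rz}$ and the right-hand side is at least $\eta_0^2e^z$. So the inequality holds for $z\ge z_0$, where $z_0$ does not depend on $M$.

Let $z\le z_0$, $u=y/M$ and $G^2=(A(u)+B(u)e^z)(A(u)+B(u)e^{-z})$. We have $F(y')-F(y)=r\theta(u)z+O(z^2/M)$, uniformly in $y$. Using $\sinh rx\le r\sinh x$ for $x\ge0$, and admissibility, we see that the left-hand side is at most
$$
1+r^2(G^2-1)+O(z^2/M).
$$
The right-hand side equals $G^2+O(z/M)$. If $A+B\equiv1$, it even equals $G^2+O(z^2/M)$, since then $A+Be^{-z}=1+B(e^{-z}-1)$. Finally,
$$
G^2-1\ge(A(u)+B(u))^2-1+\eta_0^2z^2 .
$$
In either case the margin $(1-r^2)(G^2-1)$ absorbs the error terms when $M$ is large.
\end{proof}

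\section{The main tool. Weighted inequalities for excursions}\label{secMain}

In this section the chain is reversible. Reversibility is a statement about $\pi$, and it does not improve Lemma \ref{rough} uniformly in the starting point. We prove instead an operator bound in $L^2(\pi)$, which can be iterated over successive excursions.

\begin{prop}\label{main}
Let $c\in(0,c_*)$. For all $t\ge0$ and all nonnegative $\varphi,\psi\in L^2(\pi)$ vanishing outside $C$,
\begin{align}
\E_\pi\,\varphi(X_0)1_{\{Z>t\}}\psi(X_\tau)&\le Ke^{-ct^\alpha}\|\varphi\|\,\|\psi\|,\label{main1}\\
\E_\pi\,1_{\{Z_0>t\}}\psi(X_\sigma)&\le Ke^{-ct^\alpha}\|\psi\|.\label{main2}
\end{align}
\end{prop}

\begin{proof}
Choose $r\in(0,1)$ with $r^3c_*\ge c$, and put $\|h\|_*=\|V^{r/2}h\|$. We will show that for $h_1,h_2\ge0$,
\begin{equation}\label{claim}
\sum_{n\ge0}\E_\pi\Big[h_1(X_0)h_2(X_n);\ X_0,\ldots,X_n\notin C,\ \sum_{k=0}^nY_k^s>t\Big]\le Ke^{-ct^\alpha}\|h_1\|_*\|h_2\|_* .
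\end{equation}
By reversibility, the left-hand side of \eqref{main1} is this sum with $h_1=P\varphi$ and $h_2=P\psi$. The left-hand side of \eqref{main2} is the same sum with $h_1=1$ and $h_2=P\psi$. Now $\|1\|_*\le K$ by \eqref{moment}, and
$$
\|P\varphi\|_*^2\le\pi\big(VP(\varphi^2)\big)=\pi(\varphi^2PV)\le\|\varphi\|^2\sup_CPV .
$$
So \eqref{claim} implies the proposition.

Apply Lemma \ref{weight} and fix an integer $M\ge M_0$. Set $\mu=r\Lambda M^{-p}$ and $D=\{x\notin C\colon Y(x)\le M\}$. On $D$ define the bounded functions
$$
\omega=\exp(\mu Y^s/2),\qquad \Phi=F(Y).
$$
Note that $\mu Y^s=r\Lambda(Y/M)^pY^{-a}\le\Lambda$ on $D$. Functions on $D$ are extended by zero. Consider on $L^2(D,\pi)$ the self-adjoint operator $Th=\omega P(\omega h)$ and its conjugate $T_\Phi=e^\Phi Te^{-\Phi}$. For $x\in D$ let
$$
k(x,x')=A(Y(x)/M)+B(Y(x)/M)\frac{V(x')}{V(x)} .
$$
Let $h\ge0$ and $g=\omega h$. We use the symmetry of $\pi(dx)P(x,dx')$ and Lemma \ref{weight}(ii), and then the arithmetic--geometric mean inequality and symmetry once more:
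\begin{align*}
\langle h,T_\Phi h\rangle&=\iint_{D\times D}g(x)g(x')\cosh(\Phi(x')-\Phi(x))\,\pi(dx)P(x,dx')\\
&\le\iint_{D\times D}g(x)g(x')\sqrt{k(x,x')k(x',x)}\,\pi(dx)P(x,dx')\\
&\le\iint_{D\times\mathcal X}g(x)^2k(x,x')\,\pi(dx)P(x,dx')
=\int_Dh^2\omega^2\Big(A(Y/M)+B(Y/M)\frac{PV}V\Big)d\pi .
\end{align*}
By \eqref{drift} and Lemma \ref{weight}(i), the last integral is at most $(1-\gamma M^{-a})\|h\|^2$. As $T_\Phi$ preserves positivity, it follows that
$$
|\langle h,T_\Phi h\rangle|\le(1-\gamma M^{-a})\|h\|^2
$$
for all complex $h$. The spectrum of a bounded operator lies in the closure of its numerical range, so $\sum_{n\ge0}T_\Phi^n$ converges to $(I-T_\Phi)^{-1}$. The same inequality gives $\|(I-T_\Phi)h\|\ge\gamma M^{-a}\|h\|$. Hence $R=\sum_{n\ge0}T^n$ satisfies
\begin{equation}\label{resolvent}
\|e^\Phi Re^{-\Phi}\|\le M^a/\gamma .
\end{equation}

Let $D'=D\cap\{Y>M-1\}$ if $M>M_0$, and $D'=D$ if $M=M_0$. We have $\Phi\ge(r^2JM-M_0)/2$ on $D'$, and $\Phi\le rY/2$ on $D$. Thus \eqref{resolvent} gives
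\begin{equation}\label{top}
\|1_{D'}R(\omega h)\|\le KM^ae^{-r^2JM/2}\|h\|_* .
\end{equation}
A finite path that avoids $C$ stays in $D$ and visits $D'$ for $M=\max(M_0,\lceil\max_kY_k\rceil)$. For such a path we bound the indicator of $\sum Y_k^s>t$ by $e^{-\mu t}\prod_k\omega(X_k)^2$, and we split the path at a visit to $D'$. The contribution to \eqref{claim} of the paths with a given $M$ is then at most
$$
e^{-\mu t}\sum_{j,l\ge0}\langle\omega h_1,T^j1_{D'}T^l(\omega h_2)\rangle
=e^{-\mu t}\langle1_{D'}R(\omega h_1),1_{D'}R(\omega h_2)\rangle .
$$
By \eqref{top} this does not exceed $KM^{2a}\exp(-r^2JM-r\Lambda tM^{-p})\|h_1\|_*\|h_2\|_*$. Finally,
\begin{equation}\label{opt}
\inf_{M>0}\big(JM+\Lambda tM^{-p}\big)=(p+1)(J/p)^{1-\alpha}(\Lambda t)^\alpha=c_*t^\alpha .
\end{equation}
Therefore $r^2JM+r\Lambda tM^{-p}\ge r^3c_*t^\alpha+(r^2-r^3)JM$, and summation over $M$ gives \eqref{claim}.
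\end{proof}

\begin{coro}\label{large}
Let $c\in(0,c_*)$ and $H=(K_1\log(n+1))^{1/\alpha}$, where $K_1$ is any sufficiently large constant. Then $L_n=Z_0+\sum_{j=1}^nZ_j1_{\{Z_j>H\}}$ satisfies
$$
\P_\pi(L_n>t)\le Ke^{-ct^\alpha}\qquad\text{for all }n\ge1,\ t>0.
$$
\end{coro}

\begin{proof}
Fix $c'\in(c,c_*)$. On $L^2(C,\pi)$ consider the operator
$$
U\psi(x)=\E_x\exp\big(cZ^\alpha1_{\{Z>H\}}\big)\psi(X_\tau).
$$
The kernel $\Pi$ is a contraction of this space. We split according to the value of $Z^\alpha$ and use \eqref{main1} with $c'$. For $K_1\ge1/(c'-c)$ this gives
$$
\|U\|\le1+K\sum_{k\ge0}e^{c(H^\alpha+k+1)}e^{-c'(H^\alpha+k)}\le1+K/n .
$$
Similarly, since $Z_0=0$ only if $X_0\in C$, \eqref{main2} gives $\E_\pi\exp(cZ_0^\alpha)\psi(X_\sigma)\le K\|\psi\|$. By subadditivity of $t\mapsto t^\alpha$ and the strong Markov property,
$$
\E_\pi\exp(cL_n^\alpha)\le\E_\pi\exp(cZ_0^\alpha)\,(U^n1_C)(X_\sigma)\le K(1+K/n)^n .
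$$
Markov's inequality completes the proof.
\end{proof}

\section{Tail bounds and convergence rates for reversible chains}\label{secProofs}

\subsection{Additive functionals}

We use Freedman's inequality \cite{Fr} in the following form. If $\xi_1,\ldots,\xi_n$ are martingale differences with $|\xi_j|\le H$, and the sum of their conditional variances is at most $v$, then
$$
\P\Big(\max_{k\le n}\Big|\sum_{j\le k}\xi_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2(v+Ht)}\Big).
$$

\begin{proof}[Proof of Theorem \ref{thmA}]
Choose $c'\in(c,c_*)$ and $\va\in(0,1/2)$ with $c'((1-2\va)/(1+\va))^\alpha\ge c$. By enlarging $K$ we may assume that $t\ge\sqrt n$ and that $t$ exceeds any given constant. Let $H$ and $L_n$ be as in Corollary \ref{large}, applied with $c'$. Then $H\le K(\log t)^{1/\alpha}$.

With $\chi$ from Lemma \ref{poisson}, the variables
$$
\xi_j=\sum_{k=\sigma_{j-1}}^{\sigma_j-1}f(X_k)+\chi(X_{\sigma_j})-\chi(X_{\sigma_{j-1}}),\qquad j\ge1,
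$$
are martingale differences for the $\sigma$-fields $\mathcal F_j$ generated by the chain up to time $\sigma_j$. They satisfy $|\xi_j|\le Z_j+K$. Put
$$
\xi_j'=\xi_j1_{\{Z_j\le H\}}-\E(\xi_j1_{\{Z_j\le H\}}|\mathcal F_{j-1}).
$$
By Lemma \ref{rough}, the conditional variance of $\xi_j'$ is at most $K$. If $K_1$ is large enough, the same lemma gives
$$
|\E(\xi_j1_{\{Z_j\le H\}}|\mathcal F_{j-1})|=|\E(\xi_j1_{\{Z_j>H\}}|\mathcal F_{j-1})|\le1/n ,
$$
and moreover $|\xi_j'|\le4H$, while $|\xi_j|\le(1+\va)Z_j$ whenever $Z_j>H$.

Let $N=\min\{j\ge0\colon\sigma_j\ge n\}$, so that $N\le n$. If $N=0$, then $|S_n|\le Z_0$. Otherwise $|S_n|\le Z_0+|\sum_{j<N}\xi_j|+Z_N+K$. In both cases
$$
|S_n|\le(1+\va)L_n+\max_{k\le n}\Big|\sum_{j\le k}\xi_j'\Big|+H+K .
$$
Since $t$ is large, $H+K\le\va t$. Corollary \ref{large} and Freedman's inequality now give
\begin{align*}
\P_\pi(|S_n|>t)&\le\P_\pi\Big(L_n>\frac{1-2\va}{1+\va}t\Big)+\P_\pi\Big(\max_{k\le n}\Big|\sum_{j\le k}\xi_j'\Big|>\va t\Big)\\
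&\le Ke^{-ct^\alpha}+2\exp\Big(-\frac{t^2}{Kn}\Big)+2\exp\Big(-\frac t{KH}\Big).
\end{align*}
As $\alpha<1$, the last term is at most $2e^{-ct^\alpha}$ for large $t$.
\end{proof}

\subsection{Convergence in total variation}

\begin{proof}[Proof of Theorem \ref{thmB}]
Choose $c<c'<c''<c_*$ and $\va\in(0,1/5)$ with $c'(1-5\va)^\alpha\ge c$. The state space of an irreducible aperiodic chain is an increasing union of small sets \cite[Proposition 5.5.5 and Theorem 5.5.7]{MT}. So there are a set $E$ with $\pi(E)\ge1-\va$, an integer $l\ge1$, $\delta'\in(0,1)$ and a probability measure $\nu'$ such that $P^l(x,\cdot)\ge\delta'\nu'$ for $x\in E$.

Apply Theorem \ref{thmA} to $f=1_{E^c}-\pi(E^c)$, and let $W=(|S_n|-\va n)_+$. We have $|S_n|\le n$, and on $[\va n,n]$ the Gaussian term is at most $Ke^{-c''t^\alpha}$. Hence $\P_\pi(W>t)\le Ke^{-c''t^\alpha}$ for all $t>0$, and so $\E_\pi\exp(c'W^\alpha)\le K$.

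Let $X'$ be an independent stationary copy of $X$, with the corresponding variable $W'$. Let $\Omega_n$ be the event that $(X_k,X_k')\in E\times E$ for fewer than $\va n$ times $k<n$. On $\Omega_n$ the two chains together make more than $(1-\va)n$ visits to $E^c$, so $W+W'>(1-5\va)n$. By independence and subadditivity of $t\mapsto t^\alpha$,
\begin{equation}\label{few}
\P(\Omega_n)\le Ke^{-cn^\alpha}.
\end{equation}

We now apply Nummelin's splitting \cite{Num} to the pair. The first trial starts at the first visit to $E\times E$. Each trial lasts $l$ steps, and the next one starts at the first visit to $E\times E$ at or after its end. Using independent randomization, declare a trial that leads from $\mathbf x$ to $\mathbf x'$ successful with probability equal to the density of $\delta'^2\nu'\otimes\nu'$ with respect to $(P^l\otimes P^l)(\mathbf x,\cdot)$, evaluated at $\mathbf x'$.

Given the past up to its start, each trial succeeds with probability $\delta'^2$. If the first success is completed at time $k\le n$, then $X_n$ and $X_n'$ both have conditional law $\nu'P^{n-k}$. Thus $\|P^n(x,\cdot)-P^n(x',\cdot)\|_{TV}$ is at most the probability, starting from $(x,x')$, that no success is completed by time $n$. Outside $\Omega_n$ at least $\va n/l-1$ trials are completed by that time. Integrating in $x$ and $x'$, we obtain
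$$
\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le\P(\Omega_n)+(1-\delta'^2)^{\va n/l-1},
$$
and \eqref{few} gives the first assertion. It implies that $\sum_ne^{cn^\alpha}\|P^n(x,\cdot)-\pi\|_{TV}$ is $\pi$-integrable for every $c<c_*$, which gives the second.
\end{proof}

\subsection{The extremal chain}

By a \emph{branch} we mean a finite path $x_1,x_2,\ldots$ attached at $x_1$ to a root $o$ with $V(o)=e$. Each of its vertices has a height and positive probabilities, summing to one, of moving to its neighbours. We require that $PV\le(1-\lambda Y^{-a})V$ at every $x_i$. In the next proposition $C=\{o\}$. The excursions it describes enter the branch at about $2^{-1/p}$ times its top height, climb to the top, and come back down at the same pace.

\begin{prop}\label{branch}
Let $c>c_*$. There are a constant $\kappa>0$ and, for every large integer $M$, a branch with the following property. Put $t_M=\kappa M^{p+1}$. For every $\va>0$ and all sufficiently large $M$,
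$$
\frac1{V(x_1)}\P_{x_1}\big(Z_0\ge(1-\va)t_M,\ \sigma\le(1+\va)t_M\big)\ge\exp(-ct_M^\alpha).
$$
\end{prop}

\begin{proof}
For a partition $2^{-1/p}<u_1<\ldots<u_{N+1}<1$ write $\Delta_i=u_{i+1}-u_i$, $v_i=u_i^p$, $\theta_i=\Theta(v_i)$, $\beta_i=\beta(v_i)$, and
$$
J'=u_1+2\sum_{i=1}^N\Delta_i\theta_i,\qquad I'=2\sum_{i=1}^N\Delta_iv_i\beta_i .
$$
By Lemma \ref{shape} and \eqref{parts}, these Riemann sums of monotone functions can be made arbitrarily close to $J$ and $J/p$. In view of \eqref{opt}, we can therefore fix the partition so that
\begin{equation}\label{choice}
(J'+I')(\Lambda/I')^\alpha<c .
\end{equation}
Let $\kappa=I'/\Lambda$ and $\ell_i=\Lambda(u_iM)^{-a}$. Let $\rho_i=1-\lambda(u_iM)^{-a}$ and $z_i$ be the numbers that Lemma \ref{slopes} associates with $v_i$ and $\ell_i$. Denote the corresponding values of $q_\pm$ and $w$ by $q_{i,\pm}$ and $w_i$.

The branch consists of $N$ consecutive bands, the $i$-th of which has $n_i=\lceil\Delta_iM/z_i\rceil$ vertices. We put $Y(x_1)=u_1M+z_1$. Every other vertex of band $i$ lies $z_i$ higher than its predecessor. Thus $Y\ge u_iM$ on band $i$. The transitions are as follows.
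\begin{itemize}
\item From a vertex of band $i$ other than its last, the chain moves up with probability $q_{i,+}$ and otherwise down.
\item From the last vertex of band $i<N$, it moves up with probability $(\rho_i-e^{-z_i})/(e^{z_{i+1}}-e^{-z_i})$ and otherwise down.
\item From the last vertex of band $N$ it moves down.
\end{itemize}
The probability in the second case stays away from $0$ and $1$ as $M\to\infty$: it is constant if $a=0$, and asymptotic to $z_i/(z_i+z_{i+1})$ if $a>0$. For large $M$ we have $V(o)\le e^{u_1M}$. Hence $PV\le\rho_iV\le(1-\lambda Y^{-a})V$ on band $i$, and we have defined a branch.

Let
$$
T_i=\frac{n_i}{\tanh\theta_iz_i}\sim\frac{\Delta_i\beta_iM}{\ell_i},
$$
where we used \eqref{local}. Fix a small $\eta\in(0,\va)$. Let $\mathcal G_i$ be the set of paths $\zeta$ with steps $\pm1$ that start at $0$, stay nonnegative, end at their first visit to $n_i-1$, and have length $|\zeta|\in[(1-\eta)T_i,(1+\eta)T_i]$.

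Let $\mathbf Q_i$ be the law of the random walk whose steps $\pm1$ have probabilities $e^{\pm\theta_iz_i}/(2\cosh\theta_iz_i)$. This walk never becomes negative with probability $1-e^{-2\theta_iz_i}$, which is of order $M^{-a/2}$. Its mean step is $\tanh\theta_iz_i$. By the maximal form of Hoeffding's inequality, its hitting time of $n_i-1$ falls outside the above interval with probability at most $2\exp(-(\eta n_i-1)^2/(4T_i))$. This is exponentially small in $M$, because $n_i^2/T_i=n_i\tanh\theta_iz_i$ is of order $M$. Hence $\mathbf Q_i(\mathcal G_i)=e^{-o(M)}$.

For $\zeta\in\mathcal G_i$,
$$
(q_{i,+}q_{i,-})^{|\zeta|/2}=\mathbf Q_i(\zeta)\,e^{-\theta_iz_i(n_i-1)}(w_i\cosh\theta_iz_i)^{|\zeta|}.
$$
Summing over $\zeta$ and using \eqref{local}, we get
\begin{equation}\label{cross}
\sum_{\zeta\in\mathcal G_i}(q_{i,+}q_{i,-})^{|\zeta|/2}\ge\exp\big(-\Delta_i(\theta_i+(1+\eta)v_i\beta_i)M-o(M)\big).
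\end{equation}

Given $\zeta_i,\zeta_i'\in\mathcal G_i$ for $1\le i\le N$, consider the following trajectory from $x_1$. It crosses the bands upwards along $\zeta_1,\ldots,\zeta_N$, then crosses them downwards along the reversals of $\zeta_N',\ldots,\zeta_1'$, and finally steps to $o$. Consecutive bands are joined by single steps. Different choices of the paths give different trajectories. The two crossings of a band together contain equally many up and down steps. The joining steps and the first steps of the downward crossings have probabilities bounded from below. So the probability of the trajectory is at least
$$
K^{-1}\prod_{i=1}^N(q_{i,+}q_{i,-})^{(|\zeta_i|+|\zeta_i'|)/2}.
$$
By \eqref{cross}, the total probability of these trajectories, divided by $V(x_1)$, is at least
$$
\exp\big(-(J'+(1+\eta)I')M-o(M)\big).
$$
Since $M=(\Lambda t_M/I')^\alpha$, \eqref{choice} shows that this exceeds $\exp(-ct_M^\alpha)$ for small $\eta$ and large $M$.

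It remains to note that $2\sum_iT_i(u_iM)^s\sim I'M^{p+1}/\Lambda=t_M$. Thus on each of these trajectories $Z_0\ge(1-\eta-o(1))t_M$ and $\sigma\le2(1+\eta)\sum_iT_i+2N\le(1+\eta+o(1))t_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
For each $k\ge1$ take all the branches given by Proposition \ref{branch} for $c_k=c_*+1/k$, and attach them to a common root $o$. From $o$ the chain moves to the first vertex $x_1$ of the branch $(k,M)$ with probability $\eta2^{-k}M^{-2}/V(x_1)$, where $\eta\in(0,1/2)$. With the remaining probability it stays at $o$. Then $PV(o)<\infty$, so \eqref{small} and \eqref{drift} hold with $C=\{o\}$. The chain is irreducible, aperiodic and positive recurrent. It is reversible because it moves along the edges of a tree.

Put $f=Y^s$ outside $o$, and $f(o)=-\E_oZ$. Then $\pi f=0$ by \eqref{kac}. The quantity $\E_oZ$ is finite by Lemma \ref{rough} and proportional to $\eta$, so $|f(o)|\le1$ if $\eta$ is small.

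Let $0<x<x'<1$, and choose $\va>0$ with $(1-\va)x'>x$ and $(1+\va)x'<1$. Fix $k$ and choose $M=M(n)$ with $t_M\sim x'n$. For large $n$, with probability at least $\pi(o)\eta2^{-k}M^{-2}\exp(-c_kt_M^\alpha)$, the stationary chain starts at $o$ and makes an excursion of length less than $n$ and area at least $(1-\va)t_M$. By the ergodic theorem $\max_{j\le n}|S_j|/n\to0$ almost surely under $\P_o$. So, given such an excursion, $S_n>xn$ with probability tending to one. Letting $k\to\infty$ and $x'\downarrow x$, we obtain
$$
\liminf_{n\to\infty}n^{-\alpha}\log\P_\pi(S_n>xn)\ge-c_*x^\alpha .
$$
Theorem \ref{thmA} gives the matching upper bound.

Now let $s=0$. Then $Z=\tau-1$, and the same excursions, with $t_M$ slightly larger than $n$, show that
\begin{equation}\label{taulow}
\liminf_{n\to\infty}n^{-\alpha}\log\P_o(\tau>n)\ge-c_* .
\end{equation}
By Theorem \ref{thmB} the upper limit in the statement is at most $-c_*$. Suppose that it is less than $-c$ for some $c>c_*$. Then
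$$
G_1(\zeta)=1+\sum_{n\ge1}\big(P^n(o,o)-P^{n-1}(o,o)\big)\zeta^n
$$
belongs to the Banach algebra of power series $\sum g_n\zeta^n$ with finite norm $\sum|g_n|e^{cn^\alpha}$. Since $\alpha<1$, the characters of this algebra are the evaluations at points of the closed unit disc.

Let $G_2(\zeta)=\sum_{n\ge0}\P_o(\tau>n)\zeta^n$. The renewal equation gives $G_1G_2=1$ in the open disc, and by continuity in the closed disc. Thus no character vanishes on $G_1$. By Gelfand's theorem $G_1$ is invertible, so $G_2$ belongs to the algebra. This contradicts \eqref{taulow}.
\end{proof}

\paragraph{Example. Reversibility is needed}
Consider the following variant of the classical renewal chain. For each large integer $M$, the chain jumps from $o$ to a state of height $M$ with probability $\eta M^{-2}e^{-M}$. From there it descends deterministically, passing from height $y$ to height $y+\log(1-\lambda y^{-a})$. Once it is below a fixed large height, it returns to $o$. With the remaining probability the chain stays at $o$.

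Conditions \eqref{small} and \eqref{drift} hold. The excursion from height $M$ has area $t\sim M^{p+1}/((p+1)\Lambda)$, length at most $t+1$, and probability $\exp(-(c_0+o(1))t^\alpha)$. The lower bounds in the proof of Theorem \ref{thmC} therefore apply to this chain with $c_0$ in place of $c_*$. So the conclusions of Theorems \ref{thmA} and \ref{thmB} fail for it whenever $c>c_0$.

Such descents can also be attached to a reversible chain as transient states, reached from a single new starting point. Hence the exceptional null set in Theorem \ref{thmB} cannot be removed.

\end{document}
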